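# Exact bias curves of k-step M-estimators of multivariate scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rousseeuw and Croux (1994) obtained recursions for the explosion and implosion bias of k-step M-estimators of univariate scale. We extend them to scatter matrices in dimension $p$, under arbitrary $\varepsilon$-contamination. Each of our two recursions is exact for its own affine equivariant initial estimator, which has a 50% breakdown point and is the squared median deviation when $p=1$. The implosion formula requires only a monotone update. For Huber's $\rho$-function with $c^2\ge p+\sqrt{2p}$ at the gaussian model, the explosion formula is proved for all $p$, all $k$ and all $\varepsilon<1/2$. For general monotone M-estimators at spherical models with a positive density, it is proved when $p=1$, when $k=1$, and when $p\ge4$ and $\varepsilon$ exceeds an explicit threshold of order at most $1/p$. In the gaussian Huber case we also obtain the explosion curve of a version with unknown location, for $\varepsilon<1/2$ if $p\ne2,3$ and for $\varepsilon<1-1/\sqrt2$ otherwise.

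## 1 Introduction

A monotone M-estimator of a $p\times p$ scatter matrix cannot resist a fraction of outliers above $1/p$ (Maronna 1976, Tyler 2014). A standard remedy is to start from a high-breakdown estimator and carry out only a few steps of an M-estimation algorithm; see Davies (1992) and Croux, Dehon and Yadine (2010) for proposals of this kind. The breakdown point survives these steps, but it does not measure the damage they do.

In one dimension that damage is known exactly. Rousseeuw and Croux (1994, Proposition 3) gave recursions for the explosion and implosion bias of k-step M-estimators of scale, starting from the median deviation. They advised a small $k$ in multiparameter problems as well, without computing curves there. Simpson and Yohai (1998) later derived upper bounds on the bias of one-step regression estimators. For scatter matrices, maximum biases have been studied for fully iterated M-estimators (Yohai and Maronna 1990, Adrover 1998), for projection estimators (Maronna, Stahel and Yohai 1992) and for the deepest scatter matrix (Adrover and Ruiz 2025). We know of no exact curves for k-step M-estimators of scatter with $p\ge2$.

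The univariate argument relies on one contamination being the worst at every step. For matrices this is no longer so. Outliers concentrated along a line give the largest immediate push to the top eigenvalue. Outliers in other directions inflate the other eigenvalues, which raises the weights of the regular observations and thereby feeds the top eigenvalue at later steps. We show that, under explicit conditions, the second effect never overtakes the first. The proof uses the fact that the same contamination acts at every step.

Section 2 contains the bias curves, which for $p=1$ are those of Rousseeuw and Croux. Section 3 treats unknown location, and Section 4 discusses the results and their limits.

## 2 Estimation of scatter

Let $F$ be a spherically symmetric distribution on $\mathbb R^p$ with a positive density. The model consists of the laws of $\Sigma^{1/2}X$ with $X\sim F$. For affine equivariant estimators it suffices to consider $\Sigma=I$. We write $V\preceq W$ when $W-V$ is positive semidefinite. Our first assumption is:

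**(R)** The function $\rho$ on $[0,\infty)$ is bounded, nondecreasing and not identically zero, and $\rho(0)=0$.

Put
$$\beta=E_F[\rho(|X|)]/p,\qquad K=\rho(\infty)/\beta,\qquad u(s)=\rho(\sqrt s)/(\beta s),$$
so that $K\ge p$. Given a positive definite initial functional $V^0$, the k-step M-estimator is defined by
$$V^{k+1}(G)=E_G\big[u\big(X'V^{k}(G)^{-1}X\big)XX'\big],\tag{2.1}$$
where the integrand is zero at $X=0$. This is the usual fixed-point iteration (Huber 1981, Kent and Tyler 1991). At the model, one step is the map $M(V)=E_F[u(X'V^{-1}X)XX']$. Our second assumption is:

**(M)** If $V\preceq W$ are positive definite, then $M(V)\preceq M(W)$.

For $p=1$, $V^k$ is the square of the k-step scale estimator of Rousseeuw and Croux, and (M) is their hypothesis that $s^2E_F[\rho(|X|/s)]$ increases with $s$. In any dimension (M) holds when $u$ is nonincreasing. The main example is Huber's function
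$$\rho(r)=\min(r^2,c^2).\tag{2.2}$$

Let $\mathcal F_\varepsilon$ be the set of all $G=(1-\varepsilon)F+\varepsilon H$, with $H$ an arbitrary distribution. The explosion and implosion bias curves are
$$B^+(\varepsilon,V)=\sup_{G\in\mathcal F_\varepsilon}\lambda_{\max}(V(G)),\qquad B^-(\varepsilon,V)=\inf_{G\in\mathcal F_\varepsilon}\lambda_{\min}(V(G)).$$
In this section $0<\varepsilon<1/2$, and initial estimators are assumed to satisfy $V^0(F)=I$ and $0<B^-(\varepsilon,V^0)\le B^+(\varepsilon,V^0)<\infty$.

We use two multivariate versions of the median deviation. They combine the projection idea of Maronna, Stahel and Yohai (1992) with the classical inscribed ellipsoid of maximal volume. Let $q(\tau)$ be the $\tau$-quantile of $|X_1|$ under $F$, and put $s(z,G)=\operatorname{med}_G|z'X|/q(1/2)$. (All quantiles are lower quantiles.) Define
$$V_{\rm in}(G)=\arg\max\{\det V:\ V\succeq0,\ z'Vz\le s(z,G)^2\text{ for all }z\}.\tag{2.3}$$
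Let $V_{\rm out}(G)$ be the smallest multiple $V$ of $V_{\rm in}(G)$ with $z'Vz\ge s(z,G)^2$ for all $z$.

For $G\in\mathcal F_\varepsilon$ and $|z|=1$ we have the univariate bounds $m^-\le s(z,G)^2\le m^+$ (Martin and Zamar 1989), where
$$m^-=\frac{q\big(\frac{1-2\varepsilon}{2(1-\varepsilon)}\big)^2}{q(1/2)^2},\qquad m^+=\frac{q\big(\frac{1}{2(1-\varepsilon)}\big)^2}{q(1/2)^2}.$$
The feasible set in (2.3) is therefore compact and convex, and it contains $m^-I$. The maximizer is unique because $\log\det$ is strictly concave. Moreover
$$V_{\rm in}(G)\preceq m^+I,\qquad \det V_{\rm in}(G)\ge(m^-)^p,\qquad V_{\rm out}(G)\succeq m^-I.\tag{2.4}$$
Both functionals are affine equivariant, equal $I$ at $F$, and have a 50% breakdown point. For $p=1$ both are the squared median deviation.

Implosion can be handled by the univariate argument. (The proofs are collected in the Appendix.)

**Proposition 1.** *Assume (R) and (M). Put $d_0=B^-(\varepsilon,V^0)$ and*
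$$d_{k+1}=\frac{(1-\varepsilon)d_k}{p\beta}\,E_F\big[\rho\big(|X|/\sqrt{d_k}\big)\big].$$
*Then $B^-(\varepsilon,V^k)\ge d_k$ for all $k$. For $V^0=V_{\rm out}$ we have $d_0=m^-$ and equality holds.*

For explosion two numbers must be tracked. By symmetry,
$$M(\operatorname{diag}(a,b,\dots,b))=\operatorname{diag}\big(M_1(a,b),M_2(a,b),\dots,M_2(a,b)\big),$$
where
$$M_i(a,b)=E_F\Big[u\Big(\frac{X_1^2}{a}+\frac{X_2^2+\dots+X_p^2}{b}\Big)X_i^2\Big].$$
Starting from $a_0=b_0=B^+(\varepsilon,V^0)$, define
$$a_{k+1}=(1-\varepsilon)M_1(a_k,b_k)+\varepsilon Ka_k,\qquad b_{k+1}=(1-\varepsilon)M_2(a_k,b_k).\tag{2.5}$$
When $p=1$ the variable $b$ is absent. The following is our main result.

**Proposition 2.** *Assume (R), (M) and one of the following conditions.*

*(i) $p=1$ or $k=1$.*

*(ii) $p\ge4$, $u$ is nonincreasing, and*
$$\varepsilon K\ge r_p:=\frac{p(p-2)}{(p-1)(p-3)}.$$

*(iii) $p\ge2$, $F=N(0,I)$, $\rho$ is given by (2.2) with $c^2\ge p+\sqrt{2p}$, and*
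$$a_0(1-\varepsilon K)\le(1-\varepsilon)/\beta.\tag{2.6}$$

*Then $B^+(\varepsilon,V^k)\le a_k$. For $V^0=V_{\rm in}$ we have $a_0=m^+$, the requirement (2.6) in (iii) holds automatically, and*
$$B^+(\varepsilon,V^k)=a_k.$$

Thus, for the gaussian Huber estimator with $c^2\ge p+\sqrt{2p}$ started from $V_{\rm in}$, recursion (2.5) gives the whole explosion curve, in every dimension and for every number of steps. The condition on $c^2$ says that it lies at least one standard deviation above the mean of $\chi^2_p$. Case (ii) needs neither normality nor Huber's function. Since $K\ge p$, it covers all $\varepsilon\ge(p-2)/((p-1)(p-3))$.

In one dimension, point masses suffice to reach the bias curve, and (M) suffices for the upper bound. Neither statement carries over.

**Proposition 3.** *Let $p\ge2$ and $F=N(0,I)$, and let $\rho$ be given by (2.2).*

*(a) For $V^0=V_{\rm in}$, the supremum of $\lambda_{\max}(V^1(G))$ over point mass contaminations is strictly smaller than $B^+(\varepsilon,V^1)$.*

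*(b) For every sufficiently small $\varepsilon$ there is an initial functional (not equivariant) for which $B^+(\varepsilon,V^2)>a_2$. In particular, (2.6) cannot simply be deleted from (iii).*

## 3 Estimation of scatter with unknown location

An unknown center can be removed by passing to pairwise differences (Dümbgen 1998; Sirkiä, Taskinen and Oja 2007). Take $F=N(0,I)$, and let $G^*$ be the law of $(X-Y)/\sqrt2$ for independent $X,Y\sim G$.

Define $\widetilde V^0(G)$ by (2.3), with $s(z,G)$ replaced by the first quartile of $|z'X|$ under $G^*$, divided by $q(1/4)$. This projected scale is the functional of the estimator $Q_n$ of Rousseeuw and Croux (1993). Let $\widetilde V^k(G)$ be the result of $k$ steps (2.1) at $G^*$, starting from $\widetilde V^0(G)$. These functionals are translation invariant and affine equivariant.

**Proposition 4.** *Let $F=N(0,I)$, and let $\rho$ be given by (2.2) with $c^2\ge p+\sqrt{2p}$. Then each $\widetilde V^k$ has a 50% breakdown point. Suppose that $0<\varepsilon<1/2$, and that $\varepsilon<1-1/\sqrt2$ if $p\in\{2,3\}$. Then $B^+(\varepsilon,\widetilde V^k)=a_k$ for all $k$, where $a_k$ is computed from (2.5) with $\varepsilon$ replaced by $\tilde\varepsilon=2\varepsilon-\varepsilon^2$ and with*
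$$a_0=b_0=q\Big(\frac1{4(1-\tilde\varepsilon)}\Big)^2\Big/q(1/4)^2.$$

## 4 Concluding remarks

The advice of Rousseeuw and Croux to take few steps becomes more pressing as the dimension grows. At the gaussian model the explosion bias of $V_{\rm in}$ does not depend on $p$, whereas each step in (2.5) multiplies $a_k$ by more than $\varepsilon K\ge\varepsilon p$. For example, take $p=10$, $c^2=20$ and $\varepsilon=0.2$. The bias starts at about $1.73$, and it exceeds $6.8$, $27$ and $110$ after one, two and three steps.

For other initial estimators, such as the minimum volume ellipsoid, Propositions 1 and 2 give only bounds. We also leave open whether (2.5) is exact for $V_{\rm in}$ outside cases (i)–(iii), for instance when both $c$ and $\varepsilon$ are small. For a given $F$, $\rho$, $\varepsilon$ and $k$, the Lemma below gives a sufficient condition that does not involve the contaminating distribution.

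## 5 Appendix: proofs

We write $\kappa=\varepsilon K$ and $W_j=\operatorname{diag}(a_j,b_j,\dots,b_j)$. The function $h(s)=su(s)$ is nondecreasing with limit $K$. Put $\theta=x/|x|$, with $\theta=e_1$ when $x=0$. Then
$$u(x'V^{-1}x)xx'=h(x'V^{-1}x)\frac{\theta\theta'}{\theta'V^{-1}\theta}\preceq K\lambda_{\max}(V)\,\theta\theta'.\tag{5.1}$$

The map $M$ takes positive definite values and is orthogonally equivariant, so it maps diagonal matrices to diagonal matrices. It is continuous by dominated convergence, because $F$ has a density and $h$ has at most countably many jumps.

**Proof of Proposition 1.** If $V^j(G)\succeq d_jI$, then (M) gives
$$V^{j+1}(G)\succeq(1-\varepsilon)M(d_jI)=d_{j+1}I.$$
This proves the bound. If $H$ is the point mass at the origin, then $s(z,G)^2=m^-|z|^2$, so $V_{\rm out}(G)=m^-I$. By (2.4), $d_0=m^-$. For this $H$ the contamination contributes nothing to (2.1), and so $V^k(G)=d_kI$. ∎

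The upper bound in Proposition 2 rests on the following comparison.

**Lemma.** *Assume (R) and (M), let $0<\varepsilon<1$, and start (2.5) from any $a_0=b_0>0$. Suppose that for each $1\le j<k$ there are numbers $\alpha_j,\gamma_j\ge0$ such that, for all $x_2,\dots,x_p\ge0$, the diagonal matrix*
$$\Delta=(1-\varepsilon)\{M(\operatorname{diag}(a_j,b_j+x_2,\dots,b_j+x_p))-M(W_j)\}$$
*satisfies*
$$\Delta_{11}\le\alpha_j\sum_{i\ge2}x_i,\qquad\sum_{i\ge2}\Delta_{ii}\le\gamma_j\sum_{i\ge2}x_i.\tag{5.2}$$
*Put $\sigma_1=a_0$ and $\sigma_{j+1}=\gamma_j\sigma_j+a_j$, and suppose that*
$$\alpha_j\sigma_j\le a_j\qquad(1\le j<k).\tag{5.3}$$
*Then $V^k(G)\preceq a_kI$ for every $G\in\mathcal F_\varepsilon$ and every positive definite starting matrix $V^0(G)\preceq a_0I$.*

**Proof.** Fix $G=(1-\varepsilon)F+\varepsilon H$ and let $N=E_H[\theta\theta']$. After a rotation, $N=\operatorname{diag}(n_1,\dots,n_p)$ with $n_i\ge0$ and $\sum n_i=1$. Define diagonal matrices
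$$U^0=a_0I,\qquad U^{j+1}=(1-\varepsilon)M(U^j)+\kappa a_jN.$$
We claim that for $1\le j\le k$,
$$U^j_{11}\le a_j,\qquad\sum_{i\ge2}(U^j_{ii}-b_j)_+\le\kappa(1-n_1)\sigma_j.\tag{5.4}$$

For $j=1$ this holds because $U^1_{11}=a_1-\kappa a_0(1-n_1)$ and $U^1_{ii}=b_1+\kappa a_0n_i$ for $i\ge2$.

Assume (5.4) for some $j<k$ and take $x_i=(U^j_{ii}-b_j)_+$. By (M) we have $\Delta\succeq0$ and
$$U^{j+1}\preceq(1-\varepsilon)M(W_j)+\Delta+\kappa a_jN.$$
Hence (5.2) and (5.3) give
$$U^{j+1}_{11}\le a_{j+1}+\kappa(1-n_1)(\alpha_j\sigma_j-a_j)\le a_{j+1}$$
and
$$\sum_{i\ge2}(U^{j+1}_{ii}-b_{j+1})_+\le\sum_{i\ge2}(\Delta_{ii}+\kappa a_jn_i)\le\kappa(1-n_1)(\gamma_j\sigma_j+a_j).$$
This proves (5.4). No ordering of the $n_i$ was used, so any coordinate can play the role of the first. Therefore $U^j\preceq a_jI$ for $0\le j\le k$.

Finally, $V^0(G)\preceq U^0$. If $V^j(G)\preceq U^j$, then $\lambda_{\max}(V^j(G))\le a_j$, so (M) and (5.1) yield
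$$V^{j+1}(G)\preceq(1-\varepsilon)M(U^j)+\kappa a_jN=U^{j+1}.$$
Thus $V^k(G)\preceq U^k\preceq a_kI$. ∎

**Proof of Proposition 2.** In case (i) the Lemma applies at once: for $k=1$ there is nothing to check, and for $p=1$ we may take $\alpha_j=\gamma_j=0$. Steps 1–4 verify its hypotheses in cases (ii) and (iii). Step 5 deals with $V_{\rm in}$.

*Step 1: preliminaries for (ii) and (iii).* At $(a,b)=(a_j,b_j)$ put
$$Z=\sum_{i\ge2}X_i^2,\qquad Q_x=\frac{X_1^2}a+\sum_{i\ge2}\frac{X_i^2}{b+x_i},\qquad Q=Q_0.$$
Since $1/(X'V^{-1}X)=\min\{z'Vz:z'X=1\}$, the function $1/Q_x$ is concave in $x$. Using $h(Q_x)\le h(Q)$ and then the tangent plane at $x=0$, we get
$$u(Q_x)-u(Q)\le h(Q)\Big(\frac1{Q_x}-\frac1Q\Big)\le h(Q)\sum_{i\ge2}\frac{x_iX_i^2}{(bQ)^2}.$$
For Huber's function the left side vanishes when $Q\le c^2$. Let $\bar h=h$ in case (ii), and $\bar h(s)=K\,1\{s>c^2\}$ in case (iii). As $X_2,\dots,X_p$ are exchangeable, (5.2) holds with
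$$\alpha_j=(1-\varepsilon)E_F\Big[\bar h(Q)\frac{X_1^2X_2^2}{(bQ)^2}\Big],\qquad\gamma_j=(1-\varepsilon)E_F\Big[\bar h(Q)\frac{ZX_2^2}{(bQ)^2}\Big].\tag{5.5}$$

We also need a lower bound on the iterates. We have $(1-\varepsilon)M(tI)=t\,g(t)I$, where
$$g(t)=(1-\varepsilon)E_F[h(|X|^2/t)]/p.$$
The function $g$ is continuous and nonincreasing, and $g(1)<1$. Let $\ell=\inf\{t>0:g(t)\le1\}$. Then $\ell\le1\le a_0$, the last inequality because $V^0(F)=I$. If $\ell>0$, then $g(\ell)=1$, and (M) gives by induction
$$a_j\ge\ell,\qquad b_j\ge\ell,\qquad a_{j+1}\ge\ell+\kappa a_j.\tag{5.6}$$
These inequalities are trivial if $\ell=0$. In particular $a_i\le\kappa^{i-j}a_j$ for $i<j$, so
$$\sum_{i=0}^{j-1}\omega^{j-1-i}a_i\le\frac{a_j}{\kappa-\omega}\qquad\text{whenever }0\le\omega<\kappa.\tag{5.7}$$

*Step 2: case (ii).* Let $t=\min(a_j,b_j)$. Then $g(t)\le1$, $h(Q)\le h(|X|^2/t)$ and $bQ\ge Z$. The direction of $X$ is uniform and independent of $|X|$, so (5.5) gives
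$$\alpha_j\le p\,E_F\Big[\frac{X_1^2X_2^2}{Z^2}\Big]=\frac p{(p-1)(p-3)}=:\alpha,\qquad\gamma_j\le p\,E_F\Big[\frac{X_2^2}Z\Big]=\frac p{p-1}=:\gamma.$$
These expectations involve only the direction, and were computed with a gaussian $X$. Since $\alpha+\gamma=r_p\le\kappa$, inequality (5.7) yields $\alpha_j\sigma_j\le\alpha a_j/(\kappa-\gamma)\le a_j$. This is (5.3).

*Step 3: two criteria for case (iii).* Let $P_n$ be the distribution function of $\chi^2_n$, and put
$$\beta_p(y)=\frac{E\min(\chi_p^2,y)}p=P_{p+2}(y)+\frac yp\big(1-P_p(y)\big),\qquad K_p(y)=\frac y{\beta_p(y)}.$$
Both functions are strictly increasing, with $\beta_p<1$ and $K_p(0+)=p$. We have $\beta=\beta_p(c^2)$, $K=K_p(c^2)$ and $g(t)=(1-\varepsilon)K/K_p(c^2t)$.

In this step assume $(1-\varepsilon)K>p$. Then $\ell>0$, and $y=c^2\ell$ satisfies
$$K_p(y)=(1-\varepsilon)K,\qquad\kappa=K-K_p(y),\qquad\ell=(1-\varepsilon)\beta_p(y)/\beta.\tag{5.8}$$
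Let $L=\sqrt{2\pi e}$ for $p=2$, and $L=2e$ for $p\ge3$. The density of $\chi^2_{p+1}$ is at most $1/L$. This is a direct computation for $p=2,3$, and follows by convolution for larger $p$. Put
$$A(y)=\frac1{\beta_p(y)(y+L)},\qquad\omega(y)=1-P_{p+2}(y).$$

We first bound $\gamma_j$. Since $Z\le bQ$, and $u(Q)=K/Q$ when $Q>c^2$,
$$b_j\gamma_j\le(1-\varepsilon)E_F[1\{Q>c^2\}u(Q)X_2^2].$$
Under the probability measure $X_2^2\,dF$, the variable $|X|^2$ is $\chi^2_{p+2}$. As $Q\le|X|^2/\ell$, the event $\{Q>c^2\}$ has probability at most $\omega(y)$ under this measure. Its indicator increases with $Q$ and $u(Q)$ decreases, so their covariance is nonpositive. Therefore
$$\gamma_j\le\omega(y)\,b_{j+1}/b_j.$$

Next we bound $\alpha_j$. Under the probability measure $X_1^2X_2^2\,dF$, the variable $Z$ is $\chi^2_{p+1}$ and is independent of $X_1$. Hence $bQ=(b/a)X_1^2+Z$ has a density bounded by $1/L$. Among such densities, the integral of $s^{-2}1\{s>c^2b\}$ is largest for the uniform density on $[c^2b,c^2b+L]$. With (5.6) and (5.8) this gives
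$$\alpha_j\le\frac{(1-\varepsilon)K}{c^2b_j(c^2b_j+L)}\le A(y)\frac\ell{b_j}.$$

Insert both bounds in $\sigma_j=\sum_{i<j}a_i\gamma_{i+1}\cdots\gamma_{j-1}$. The ratios of the $b$'s telescope to $b_j/b_{i+1}\le b_j/\ell$, and so
$$\alpha_j\sigma_j\le A(y)\sum_{i=0}^{j-1}\omega(y)^{j-1-i}a_i.\tag{5.9}$$
By (5.7), a first sufficient condition for (5.3) is
$$A(y)+\omega(y)\le\kappa.\tag{I}$$

For a second condition, we show that $a_j\ge\beta_p(y)a_i$ whenever $i<j$. If $\kappa\ge1$, this follows from (5.6). If $\kappa<1$, put $\bar a=(1-\varepsilon)/(\beta(1-\kappa))$. By (2.6), $a_0\le\bar a$. Since $u\le1/\beta$, we have $a_{i+1}\le(1-\varepsilon)/\beta+\kappa a_i$, so $a_i\le\bar a$ for all $i$. Now (5.6) and (5.8) give
$$a_j\ge\kappa^{j-i}a_i+(1-\kappa^{j-i})\beta_p(y)\bar a\ge\beta_p(y)a_i.$$
Summing the geometric series in (5.9), we see that (5.3) also follows from
$$\beta_p(y)^2P_{p+2}(y)(y+L)\ge1.\tag{II}$$
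The left side of (I) decreases in $y$, and that of (II) increases in $y$.

*Step 4: in case (iii), at least one of (ii), (I) and (II) applies.*

First let $p\ge4$. Stirling's inequality gives
$$\delta:=P_p(p)-P_{p+2}(p)=\frac{(p/2)^{p/2}e^{-p/2}}{\Gamma(p/2+1)}\le\frac1{\sqrt{\pi p}}<0.283.$$
We have $\beta_p(p)=1-\delta$. The median of a gamma distribution is below its mean (Chen and Rubin 1986), so $P_{p+2}(p)\ge1/2-\delta$. At $y=p$ the left side of (II) is therefore at least $0.717^2\cdot0.217\cdot9.4>1$. Hence (II) holds if $(1-\varepsilon)K\ge K_p(p)$.

Otherwise $\kappa>K-K_p(p)$, and we distinguish three cases.

* For $p\ge6$ we have $1-\delta>0.769$ and $K\ge c^2$. Hence
$$\kappa>\sqrt{2p}-\frac{p\delta}{1-\delta}>0.68\sqrt p>1.6=r_6\ge r_p,$$
and (ii) applies.
* For $p=5$ we have $\kappa>K_5(8)-K_5(5)>8.72-6.62>15/8=r_5$, and (ii) applies.
* For $p=4$ we have $K>K_4(6.8)>7.47$ and $K_4(4)<5.49$, so $\kappa>1.98$. If $\kappa\ge8/3=r_4$, then (ii) applies. If not, $(1-\varepsilon)K>4.8>K_4(2)$, so $y>2$. As $A(2)<0.31$, condition (I) holds.

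Note that the argument for $p\ge4$ is valid for all $0<\varepsilon<1$.

Now let $p\in\{2,3\}$. Here we use $\varepsilon<1/2$.

* For $p=2$ we have $K\ge K_2(4)>4.626$ and $K_2(0.5)<2.27<K/2$. So $y$ exists and exceeds $0.5$. At $y=2.4$ the left side of (II) exceeds $1.07$.
* For $p=3$ we have $K\ge K_3(3+\sqrt6)>6.095$ and $K_3(0.28)<3.046<K/2$. So $y$ exists and exceeds $0.28$. At $y=3$ the left side of (II) exceeds $1.2$.

Table 1 covers the remaining values of $y$. On each interval $[y_1,y_2]$ we have $\kappa\ge K-K_p(y_2)$ by (5.8), so the table shows that (I) holds there. This completes the proof of the upper bound.

*Table 1: Verification of (I) for $p=2$ and $p=3$*

| $p$ | $[y_1,y_2]$ | upper bound on $A(y_1)+\omega(y_1)$ | lower bound on $K-K_p(y_2)$ |
|---|---|---|---|
| 2 | [1.5, 2.4] | 1.17 | 1.19 |
| 2 | [1, 1.5] | 1.41 | 1.78 |
| 2 | [0.5, 1] | 1.95 | 2.08 |
| 3 | [1, 3] | 1.48 | 1.75 |
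| 3 | [0.5, 1] | 2.04 | 2.81 |
| 3 | [0.28, 0.5] | 2.91 | 2.98 |

*Step 5: the initial estimator $V_{\rm in}$.* Let $H_n=N(0,D_n)$ with $D_n=\operatorname{diag}(n^4,n^2,\dots,n^2)$, and let $G_n=(1-\varepsilon)F+\varepsilon H_n$. We use only the following two properties of $H_n$:
$$\sup_{|z|=1}H_n(|z'X|\le t)\to0\ \text{ for every }t,\qquad\theta\theta'\to e_1e_1'\ \text{ in }H_n\text{-probability}.\tag{5.10}$$

By the first property, $s(z,G_n)^2\to m^+$ uniformly over $|z|=1$. Thus a matrix $(m^+-o(1))I$ is feasible in (2.3), and $\det V_{\rm in}(G_n)\ge(m^+)^p-o(1)$. Together with (2.4) this forces $V_{\rm in}(G_n)\to m^+I$. In particular $a_0=m^+$, and $V^0(G_n)\to W_0$.

Suppose that $V^j(G_n)\to W_j$. With $V=V^j(G_n)$, the integrand in (5.1) is bounded, and by (5.10) it tends to $Ka_je_1e_1'$ in $H_n$-probability. By continuity of $M$,
$$V^{j+1}(G_n)\to(1-\varepsilon)M(W_j)+\kappa a_je_1e_1'=W_{j+1}.$$
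Hence $B^+(\varepsilon,V^k)\ge a_k$ for all $k$.

It remains to check (2.6) in case (iii). There $K\ge c^2\ge4$ and $\beta<1$, so we may assume $\varepsilon<1/4$. Put $\eta=\varepsilon/(1-\varepsilon)<1/3$. It is enough to show that $a_0\le1/(1-3\eta)$.

We have $\sqrt{a_0}=q(\tau(1+\eta))/q(\tau)$ with $\tau=1/2$. For later use we also allow $\tau=1/4$. At the gaussian model $q$ is convex, and $q(4\tau/3)/q(\tau)<3/2$ for both values of $\tau$ (the ratios are about $1.43$ and $1.35$). Consequently
$$\sqrt{a_0}\le1+3\eta/2\le(1-3\eta)^{-1/2},$$
as required. ∎

**Proof of Proposition 3.** (a) Let $H$ be a point mass at $x$. For $z\perp x$ we have $s(z,G)^2=m^-|z|^2$, so the second largest eigenvalue of $V_{\rm in}(G)$ is at most $m^-$. In an eigenbasis, therefore, $V_{\rm in}(G)\preceq\operatorname{diag}(m^+,m^-,\dots,m^-)$. By (M) and (5.1),
$$\lambda_{\max}(V^1(G))\le(1-\varepsilon)\max_{i=1,2}M_i(m^+,m^-)+\kappa m^+.$$
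This bound does not depend on $x$. It is strictly less than $a_1=B^+(\varepsilon,V^1)$, because $m^-<m^+$ and $u$ is strictly decreasing beyond $c^2$.

(b) Let $V^0(F)=I$, and let $V^0(G)=\varepsilon^{-3/2}I$ for $G\ne F$. Then $a_0=\varepsilon^{-3/2}$. Since $u\le1/\beta$, we have $b_1\le1/\beta$ and $a_1\le1/\beta+K\varepsilon^{-1/2}$. With $Z=X_2^2+\dots+X_p^2$ it follows that
$$\limsup_{\varepsilon\to0}a_2\le E_F[u(\beta Z)X_1^2]<1/\beta.$$
On the other hand, let $H$ be uniform on the sphere of radius $c\sqrt{a_0}$. Then $V^1(G)=tI$ with $t\ge K\varepsilon^{-1/2}/p$. As $\varepsilon\to0$ we have $t\to\infty$, and
$$V^2(G)\succeq(1-\varepsilon)M(tI)\to I/\beta.$$
Thus $B^+(\varepsilon,V^2)>a_2$ for small $\varepsilon$. ∎

**Proof of Proposition 4.** Let $G\in\mathcal F_\varepsilon$ with $\varepsilon<1/2$. Since $F^*=F$, we have $G^*\in\mathcal F_{\tilde\varepsilon}$ with $\tilde\varepsilon<3/4$. For $|z|=1$, the first quartile of $|z'X|$ under $G^*$ is thus at most $q(1/(4(1-\tilde\varepsilon)))$. Hence $\widetilde V^0(G)\preceq a_0I$.

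The same quartile is bounded away from zero, uniformly in $z$ and $G$. Indeed, outside an event of probability $\varepsilon^2<1/4$ at least one member of the pair is gaussian, so $G^*(|z'X|\le t)\le\varepsilon^2+2t$. As in (2.4), the eigenvalues of $\widetilde V^0(G)$ stay in a compact subset of $(0,\infty)$. By (M) and (5.1), so do those of $\widetilde V^k(G)$ for each fixed $k$.

For the lower bound on $B^+$, take $H=H_n$ as in Step 5. The contaminating part of $G_n^*$ is a mixture of $N(0,(I+D_n)/2)$ and $N(0,D_n)$, so it satisfies (5.10). The argument of Step 5, with the quartile in place of the median, gives $\widetilde V^k(G_n)\to W_k$. Therefore
$$B^+(\varepsilon,\widetilde V^k)\ge a_k\ge(\tilde\varepsilon K)^ka_0$$
for all $\varepsilon<1/2$. The right side tends to infinity as $\varepsilon\uparrow1/2$, so the breakdown point is 50%.

For the upper bound, apply the Lemma to $G^*$ with $\tilde\varepsilon$ in place of $\varepsilon$. The case $p=1$ is immediate. For $p\ge2$ we have $a_0\ge1$, and (2.6) holds by the end of Step 5 with $\tau=1/4$. Steps 1–4 then establish (5.2) and (5.3) for all $\tilde\varepsilon<1$ when $p\ge4$, and for $\tilde\varepsilon<1/2$ when $p\in\{2,3\}$. The last inequality is equivalent to $\varepsilon<1-1/\sqrt2$. ∎
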